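# A SHORT CONVERGENCE PROOF FOR ACCELERATED BREGMAN OPERATOR SPLITTING WITH BACKTRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the accelerated rate of the algorithm ABOSVS-II of Chen, Li, Ouyang and Pasiliao. As in their theorem, the regularizer is convex and Lipschitz, a minimizer exists, the number of iterations is fixed in advance, and the closed convex feasible set may be unbounded. The proof moves the affine function that supports the regularizer at the output into the fidelity term. Only one quadratic function then has to be estimated, and the objective bound needs no estimate of the multipliers or of the constraint residual. Under the initialization assumed in the original proof, we recover its constants and halve one of them. The same inequality gives the two companion rates for compact feasible sets. Each of these needs a correction, in the size of the dual set for ABOSVS-II and in the safeguard rule for ABOSVS-I.

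## 1. Introduction

This paper concerns the convergence analysis of two splitting algorithms for the problem

$$\min_{u\in U}\ F(u):=H(u)+\psi(Bu),\qquad H(u):=\tfrac12\|Au-f\|^2. \tag{1.1}$$

Here $U\subseteq\mathbb C^n$ is closed and convex, $A$ and $B$ are linear maps, and $\psi$ is a real-valued convex Lipschitz function. We assume that (1.1) has a solution $u^*$. Total variation image reconstruction is the standard example.

Bregman operator splitting [13] introduces the constraint $w=Bu$ and applies the alternating direction method of multipliers (ADMM) with $H$ linearized. The variant BOSVS [2] chooses its stepsizes by backtracking from a Barzilai–Borwein value, and its averaged iterates converge at the rate $O(1/k)$ [5]. In [8], Nesterov's acceleration was used to reduce the contribution of the smooth term to $O(1/k^2)$.

Chen, Li, Ouyang and Pasiliao [3] combined these ideas in the algorithms ABOSVS-I and ABOSVS-II. Their main result [3, Theorem 3.7] treats ABOSVS-II without assuming that $U$ is bounded. In the notation introduced below, with $M=\sigma\|A^TA\|$, it reads

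$$F(u_K^{ag})-F(u^*)\le\frac{2M(D_{u^*}^2+C)}{K^2}+\frac{2MD_{u^*,B}^2+4M\Delta^2}{\eta_{\min}K},\qquad \|w_K^{ag}-Bu_K^{ag}\|\le\frac{4M\Delta}{\eta_{\min}K}. \tag{1.2}$$

Their proof, the only one we know, has four stages. It derives a recursion for $H(u_i^{ag})+\psi(w_i^{ag})$ by expanding four groups of cross terms. It then expresses the residual $w_K^{ag}-Bu_K^{ag}$ through the multiplier, bounds the multiplier, and finally passes from $\psi(w_K^{ag})$ to $\psi(Bu_K^{ag})$.

Shorter analyses exist for related methods. Xu [12] treats accelerated linearized augmented Lagrangian methods, and accelerated ADMM under strong convexity. Sabach and Teboulle [9] give a unified framework with prescribed parameter sequences. Lu and Yang [7] give a very short proof for unaccelerated ADMM with a fixed metric. These results do not address the backtracking rules of [3]. Like [8], they first bound a Lagrangian gap for the constrained problem, which must then be converted into an objective bound.

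Our proof has a single stage. Let $\ell$ be an affine function that supports $\psi$ at $Bu_K^{ag}$, and write

$$F=(H+\ell\circ B)+(\psi-\ell)\circ B.$$

Regrouping the objective in this way only translates the multipliers. The new regularizer is nonnegative, so its values at the iterates can be discarded. It vanishes at the output, so nothing has to be restored at the end. What remains is the usual accelerated gradient estimate for the quadratic $H+\ell\circ B$. The objective bound therefore uses no sequence $w_i^{ag}$, no Jensen inequality for $\psi$, no residual estimate, no multiplier bound and no conversion step. Comparing the values of the two subproblems, instead of expanding their optimality conditions, also removes the four groups of cross terms.

The individual tools are known. A subgradient at the output serves as a test multiplier in [8, Proposition 2.2] and in [3, (3.41)], in both cases after the recursion has been summed. The simplification here comes from building it into the objective at the start. The three-point inequality goes back at least to [1], and we use it with acceleration as in [11]. Adding two such inequalities is familiar from alternating minimization [4], and they are applied to ADMM in [6, 9]. The square-root estimate for the weights is standard; see [3, 10].

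### 1.1 Outline of the paper

Section 2 recalls the algorithms. Section 3 proves (1.2), in Lemmas 3.1 and 3.2 and Theorem 3.3, and then derives the rates for compact $U$. Section 4 shows by examples why the printed statements of [3] need the qualifications we give. Section 5 concludes.

### 1.2 Notation and terminologies

We write $A^T$ for the conjugate transpose, $\langle x,y\rangle=\operatorname{Re}(x^Ty)$, and $t_+=\max\{t,0\}$. The diameter of a set $W$ is $D_W$, and

$$D_{u^*}=\|u_1-u^*\|,\qquad D_{u^*,B}=\|B(u_1-u^*)\|,\qquad D_{U,B}=D_{B(U)}.$$

The number $\Delta$ bounds the norms of all subgradients of $\psi$. Let $S$ be the convex hull of these subgradients and $0$, and let $V=\operatorname{dom}\psi^*$. If $\psi$ is bounded below, as total variation is, then $0\in V$ and hence $S\subseteq V$.

We use the *three-point inequality*. Let $\Phi(x)=g(x)+\frac12\|Gx-b\|^2$ with $g$ convex and $G$ linear. If $x^+$ minimizes $\Phi$ over a convex set containing $x$, then

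$$\Phi(x^+)+\tfrac12\|G(x-x^+)\|^2\le\Phi(x). \tag{1.3}$$

Indeed, comparison with $(1-t)x^++tx$ gives $\Phi(x^+)\le(1-t)\Phi(x^+)+t\Phi(x)-\frac{t(1-t)}2\|G(x-x^+)\|^2$. Rearrange, divide by $t$, and let $t\downarrow0$.

## 2. The Algorithms

Both algorithms of [3] start from $u_1^{ag}=u_1$, $w_1^{ag}=w_1=Bu_1$, $\lambda_1=0$ and $\alpha_1=1$. Writing $\rho_i$ for the common value $\rho_i^u=\rho_i^w$ of [3], iteration $i$ is

$$u_i^{md}=(1-\alpha_i)u_i^{ag}+\alpha_iu_i, \tag{2.1}$$

$$u_{i+1}=\arg\min_{u\in U}\Big\{\langle\nabla H(u_i^{md}),u\rangle+\langle\lambda_i,Bu\rangle+\frac{\eta_i}2\|u-u_i\|^2+\frac{\rho_i}2\|Bu-w_i\|^2\Big\}, \tag{2.2}$$

$$w_{i+1}=\arg\min_w\Big\{\psi(w)-\langle\lambda_i,w\rangle+\frac{\rho_i}2\|w-Bu_{i+1}\|^2\Big\}, \tag{2.3}$$

$$\lambda_{i+1}=\lambda_i+\rho_i^\lambda d_i,\qquad d_i:=Bu_{i+1}-w_{i+1}, \tag{2.4}$$

$$(u_{i+1}^{ag},w_{i+1}^{ag})=(1-\alpha_i)(u_i^{ag},w_i^{ag})+\alpha_i(u_{i+1},w_{i+1}). \tag{2.5}$$

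Fix $C\ge0$, $\sigma>1$ and $\eta_{0,1}\ge\eta_{\min}>0$. For $i>1$ put

$$\eta_{0,i}=\max\Big\{\eta_{\min},\frac{\|A(u_i-u_{i-1})\|^2}{\|u_i-u_{i-1}\|^2}\Big\},$$

with $0/0=0$. Then $\eta_i=\alpha_iL_i$, where $L_i$ is the first of the trial values $\eta_{0,i},\sigma\eta_{0,i},\sigma^2\eta_{0,i},\dots$ to pass a test. Each trial recomputes the parameters and (2.1)–(2.2).

To describe both algorithms at once we use a weight $a_i>0$, specified below, and set $T_i=a_i/\alpha_i$ and $T_0=0$. For $i>1$, the parameter $\alpha_i$ is the unique root in $(0,1)$ of

$$(1-\alpha_i)T_i=T_{i-1}. \tag{2.6}$$

This equation also holds for $i=1$. The tests involve

$$P_i=\eta_i\|u_{i+1}-u_i\|^2+\rho_i\|Bu_{i+1}-w_i\|^2,\qquad \Gamma_i=a_i\big(P_i-\alpha_i\|A(u_{i+1}-u_i)\|^2\big).$$

**Algorithm 1 (ABOSVS-I).** Take $a_i=1/\alpha_i$ and $\rho_i=\rho_i^\lambda=\rho>0$. With $Q_1=0$ and $0\le\beta_i\le(1-1/i)^2$, the test is

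$$Q_{i+1}:=\beta_iQ_i+\Gamma_i\ge-C/i^2.$$

After iteration $i>1$, the threshold $\eta_{\min}$ is multiplied by $\tau>1$ if $L_i>L_{i-1}$. We also consider the *amended rule*, due to Hager and Zhang [6, Algorithm 3.1], which does so only if $L_i>\max\{L_{i-1},\eta_{\min}\}$.

**Algorithm 2 (ABOSVS-II).** Take $a_i=1/\eta_i$ and keep $\eta_{\min}$ fixed. The test is $\sum_{j\le i}\Gamma_j\ge-C$. The penalties are $\rho_i=1/\rho_i^\lambda=r_i\eta_i$, where either $r_i=K/\eta_{\min}$ for an integer $K$ fixed in advance, or $r_i=i/\eta_{\min}$. Thus

$$a_i\eta_i=1,\qquad a_i\rho_i=a_i/\rho_i^\lambda=r_i. \tag{2.7}$$

## 3. Convergence analysis

Put $M=\max\{\eta_{0,1},\sigma\|A^TA\|\}$. The proof in [3] assumes $\eta_{0,1}\le\|A^TA\|$ (see (3.27) there), and then $M=\sigma\|A^TA\|$ as in (1.2). We begin with the line search.

**Lemma 3.1.** *In Algorithm 2 every line search terminates, and*

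$$T_k\ge\frac{(k+1)^2}{4M},\qquad k\eta_k\ge\eta_{\min}\qquad(k\ge1).$$

*Proof.* A trial value of at least $\|A^TA\|$ gives $\Gamma_i\ge0$ and so passes the test. Hence $\eta_{\min}\le L_i\le M$. By (2.6) and $T_i=1/(\alpha_i^2L_i)$,

$$\sqrt{T_i}-\sqrt{T_{i-1}}=\frac{1-\sqrt{1-\alpha_i}}{\alpha_i\sqrt{L_i}}=\frac1{(1+\sqrt{1-\alpha_i})\sqrt{L_i}}. \tag{3.1}$$

Summing and using $\alpha_1=1$, we get $(k+1)/(2\sqrt M)\le\sqrt{T_k}\le k/\sqrt{\eta_{\min}}$. Finally, $1/\eta_k=\sqrt{T_k/L_k}\le k/\eta_{\min}$. $\square$

The next lemma gives all the objective bounds in this paper.

**Lemma 3.2.** *In either algorithm, fix $k\ge1$ and suppose that $\rho_i^\lambda\le\rho_i$ for $i\le k$. Choose $\xi\in\partial\psi(Bu_{k+1}^{ag})$ and put*

$$X_i=\|u_i-u^*\|^2,\qquad Y_i=\|w_i-Bu^*\|^2,\qquad Z_i=\|\lambda_i-\xi\|^2,$$

$$E_i=\eta_i(X_i-X_{i+1})+\rho_i(Y_i-Y_{i+1})+(Z_i-Z_{i+1})/\rho_i^\lambda.$$

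*Then*

$$2T_k\big[F(u_{k+1}^{ag})-F(u^*)\big]\le\sum_{i=1}^k(a_iE_i-\Gamma_i). \tag{3.2}$$

*Proof.* Let $\ell$ be the affine function with gradient $\xi$ that supports $\psi$ at $Bu_{k+1}^{ag}$. Set

$$h=H+\ell\circ B-F(u^*),\qquad \varphi=\psi-\ell\ge0,\qquad \mu_i=\lambda_i-\xi.$$

Then $h(u_{k+1}^{ag})=F(u_{k+1}^{ag})-F(u^*)$ and $h(u^*)+\varphi(Bu^*)=0$. Replacing $(H,\psi,\lambda_i)$ by $(h,\varphi,\mu_i)$ changes the objectives in (2.2) and (2.3) only by constants.

Let $h_i\le h$ be the affine tangent of $h$ at $u_i^{md}$, and let $e_i=B(u_{i+1}-u^*)$. Apply (1.3) to (2.2) at $u^*$. Apply it to (2.3) at $Bu^*$, discarding $\varphi(w_{i+1})\ge0$. Expand $Z_{i+1}=\|\mu_i+\rho_i^\lambda d_i\|^2$ and use $\rho_i^\lambda\le\rho_i$. The three results are

$$\begin{aligned}
2h_i(u_{i+1})+P_i+2\langle\mu_i,e_i\rangle&\le2h(u^*)+\eta_i(X_i-X_{i+1})+\rho_i(Y_i-\|e_i\|^2),\\
2\langle\mu_i,d_i-e_i\rangle+\rho_i\|d_i\|^2&\le2\varphi(Bu^*)+\rho_i(\|e_i\|^2-Y_{i+1}),\\
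(Z_{i+1}-Z_i)/\rho_i^\lambda&\le2\langle\mu_i,d_i\rangle+\rho_i\|d_i\|^2.
\end{aligned}$$

Their sum is $2h_i(u_{i+1})+P_i\le E_i$. Since $h$ is quadratic and $u_{i+1}^{ag}-u_i^{md}=\alpha_i(u_{i+1}-u_i)$, equations (2.5) and (2.6) give

$$\begin{aligned}
2T_ih(u_{i+1}^{ag})&=2T_{i-1}h_i(u_i^{ag})+2a_ih_i(u_{i+1})+a_i\alpha_i\|A(u_{i+1}-u_i)\|^2\\
&\le2T_{i-1}h(u_i^{ag})+a_iE_i-\Gamma_i.
\end{aligned}$$

Sum over $i\le k$ and use $T_0=0$. $\square$

For the residual bound we need one more observation. By (2.3), the point $\lambda_i+\rho_id_i$ belongs to $\partial\psi(w_{i+1})$. As long as $\rho_i^\lambda\le\rho_i$, the multiplier $\lambda_{i+1}$ lies on the segment from $\lambda_i$ to this point. By induction from $\lambda_1=0$,

$$\lambda_i,\ \ \lambda_i+\rho_id_i,\ \ \lambda_{i+1}\ \in S. \tag{3.3}$$

We can now prove the main theorem.

**Theorem 3.3.** *Let $K\ge2$, and run Algorithm 2 with $r_i=K/\eta_{\min}$. Whether or not $U$ is bounded,*

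$$F(u_K^{ag})-F(u^*)\le\frac{2M(D_{u^*}^2+C)}{K^2}+\frac{2M(D_{u^*,B}^2+\Delta^2)}{\eta_{\min}K}, \tag{3.4}$$

$$\|w_K^{ag}-Bu_K^{ag}\|\le\frac{4M\Delta}{\eta_{\min}K}. \tag{3.5}$$

*Proof.* Write $r=K/\eta_{\min}$. Lemma 3.1 gives $T_{K-1}\ge K^2/(4M)$ and $\rho_i\ge1\ge\rho_i^\lambda$ for $i<K$. By (2.7) the sum of the $a_iE_i$ telescopes, so (3.2) and the line search test yield

$$2T_{K-1}\big[F(u_K^{ag})-F(u^*)\big]\le X_1+r(Y_1+Z_1)+C\le D_{u^*}^2+r(D_{u^*,B}^2+\Delta^2)+C.$$

This proves (3.4). By (2.4)–(2.7),

$$T_{K-1}(Bu_K^{ag}-w_K^{ag})=\sum_{i<K}a_id_i=r\lambda_K.$$

Since $\|\lambda_K\|\le\Delta$ by (3.3), we obtain (3.5). $\square$

This completes the proof of (1.2), with $2M\Delta^2$ in place of $4M\Delta^2$. It also repairs a step in [3], where the inclusion $\lambda_{i+1}\in\partial\psi(w_{i+1})$ is obtained by writing $\rho_i^w$ for $\rho_i^\lambda$ in the multiplier update.

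We turn to the companion results. Let $U$ be compact and $u_1\in U$. In the setting of Lemma 3.2, (3.3) gives $\rho_i\|d_i\|\le D_S$. Since $w_{i+1}-Bu^*=e_i-d_i$, we have

$$X_i\le D_U^2,\qquad Z_i\le D_S^2,\qquad Y_1\le D_{U,B}^2,\qquad Y_{i+1}\le2D_{U,B}^2+2D_S^2/\rho_i^2. \tag{3.6}$$

For $c_0=0$, $c_i\ge0$ and $0\le x_i\le\bar x$, summation by parts gives

$$\sum_{i=1}^kc_i(x_i-x_{i+1})\le\sum_{i=1}^k(c_i-c_{i-1})x_i\le\bar x\sum_{i=1}^k(c_i-c_{i-1})_+. \tag{3.7}$$

The right side equals $c_k\bar x$ when $(c_i)$ is nondecreasing.

**Theorem 3.4.** *Let $U$ be compact and $u_1\in U$. For every $k\ge1$, Algorithm 2 with $r_i=i/\eta_{\min}$ satisfies*

$$F(u_{k+1}^{ag})-F(u^*)\le\frac{2M(D_{u^*}^2+C)}{(k+1)^2}+\frac{6MD_S^2+4MD_{U,B}^2}{\eta_{\min}(k+1)}.$$

*Proof.* Lemma 3.1 again gives $\rho_i\ge1\ge\rho_i^\lambda$. By (2.7), (3.6) and (3.7), the right side of (3.2) is at most $D_{u^*}^2+r_k(2D_{U,B}^2+3D_S^2)+C$. Divide by $2T_k\ge(k+1)^2/(2M)$. $\square$

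When $0\in V$ and $\eta_{0,1}\le\sigma\|A^TA\|$, this implies [3, Theorem 3.8], which is stated there without proof, with the constant $10$ reduced to $6$. That statement can fail when $0\notin V$ (Example 4.2).

**Theorem 3.5.** *Let $U$ be compact and $u_1\in U$. In Algorithm 1, with either threshold rule, every line search terminates. With $J_k=L_1+\sum_{i=2}^k(L_i-L_{i-1})_+$, we have for every $k\ge1$*

$$F(u_{k+1}^{ag})-F(u^*)\le\frac{2J_kD_U^2+4C}{(k+1)^2}+\frac{6D_S^2}{\rho(k+1)}+\frac{4\rho D_{U,B}^2}{k+1}. \tag{3.8}$$

*The sequence $(J_k)$ is bounded if the threshold is raised only finitely often. This always holds under the amended rule.*

*Proof.* The previous test, or $Q_1=0$, gives $\beta_iQ_i\ge-C/i^2$. Hence every trial value of at least $\|A^TA\|$ is accepted. The tests also give

$$-\sum_{i=1}^k\Gamma_i=-Q_{k+1}-\sum_{i=2}^k(1-\beta_i)Q_i\le\sum_{i=1}^k\frac C{i^2}\le2C.$$

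Since $T_i=a_i^2=1/\alpha_i^2$, identity (3.1) holds with $1$ in place of $L_i$. Thus $(a_i)$ increases and $(k+1)/2\le a_k\le k$. As $a_i\eta_i=L_i$, estimates (3.6) and (3.7) give

$$\sum_{i=1}^ka_iE_i\le J_kD_U^2+k\big(2\rho D_{U,B}^2+3D_S^2/\rho\big).$$

Now (3.8) follows from (3.2).

If the threshold is not raised in iterations $i-1$ and $i$, then $L_i\le\max\{L_{i-1},\eta_{\min}\}=L_{i-1}$. So $(J_k)$ is eventually constant when there are finitely many raises. Finally, once $\eta_{\min}\ge\|A^TA\|$, the first trial value is $\eta_{\min}$ and it is accepted. The amended rule then makes no further raise. $\square$

Whenever $(J_k)$ is bounded, (3.8) gives the conclusion of [3, Theorem 3.5], whose first numerator contains unspecified constants, with $8D_V^2$ reduced to $6D_V^2$. This is immediate if $0\in V$. In general $\lambda_{i+1}\in\partial\psi(w_{i+1})\subseteq V$ in Algorithm 1, so (3.6) holds with $D_V$ in place of $D_S$, except possibly for $Z_1$ and $Y_2$. In the middle sum of (3.7) these two terms contribute at most $\Delta^2/\rho+2\rho Y_2$. This does not depend on $k$ and only enlarges the first numerator.

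## 4. Examples

The following examples show that the qualifications above come from the statements in [3] and not from our method. All are one-dimensional, with $f=0$ and $U=[-1,1]$.

**Example 4.1.** Some restriction on $\eta_{0,1}$ is needed to take $M=\sigma\|A^TA\|$ in (1.2). Let $A=0$, $B=1$, $\psi(w)=|w|$, $u_1=1$ and $K=2$. Then $u_2^{ag}=1$ has objective error $1$, while $\sigma\|A^TA\|=0$.

**Example 4.2.** One cannot always replace $D_S$ by $D_V$ in Theorem 3.4. Let $A=B=1$, $u_1=0$, $\eta_{0,1}=\eta_{\min}=1$, and $\psi(w)=c\operatorname{Re}w$ with $c\ge1$. Then $u_2^{ag}=0$ has error $c-\frac12$. But $V=\{c\}$ has diameter $0$, so the proposed bound would not depend on $c$.

**Example 4.3.** With the threshold rule printed in [3], ABOSVS-I need not converge to a minimizer. Let $A=1$, $B=0$, $\psi=0$ and $u_1=1$. Take $\eta_{0,1}=\eta_{\min}=\frac12$, $C=3$, $\beta_i=0$ and $\tau=100$.

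The first trial gives $u_2=-1$ and $\Gamma_1=-2$, so $L_1=\frac12$ is accepted. Next, $L_2=1$ and $u_3=-1+1/\alpha_2=(\sqrt5-1)/2>0.6$. Since $L_2>L_1$, the threshold rises to $50$. Each raise now forces the next, so $L_i=100^{i-2}/2$ for $i\ge3$. Using $|u_i^{md}|\le1$ and $1/\alpha_i\le i$, we get

$$\sum_{i\ge3}|u_{i+1}-u_i|\le\sum_{i\ge3}\frac1{\eta_i}\le\sum_{i\ge3}\frac{2i}{100^{i-2}}<0.1.$$

Hence $u_i>\frac12$ for all $i\ge3$. The point $u_{k+1}^{ag}$ is the average of $u_2,\dots,u_{k+1}$ with weights $a_i/T_k$, and $T_k\to\infty$. Therefore $\liminf F(u_k^{ag})\ge\frac18$, whereas $F(u^*)=0$. So Lemma 3.1 and Theorem 3.5 of [3] fail under the printed rule. Theorem 3.5 above restores both under the amended rule.

## 5. Conclusions

Once a supporting affine function of the regularizer is moved into the fidelity term, the objective bound for ABOSVS-II follows by adding three inequalities and telescoping. This proves the main theorem of [3] under the assumptions of its original proof, with one smaller constant. The same lemma gives the rates on compact feasible sets, provided that the dual set includes the initial multiplier for ABOSVS-II and that the threshold is raised only finitely often for ABOSVS-I.
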